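# Generic differentiability of the value function with fewer binding constraints than state variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the future is needed to determine a shadow price when constraints are binding. We consider discounted infinite-horizon continuous-time models with $n$ state variables, compact convex state and velocity sets, a smooth strongly concave payoff, and smooth concave constraints satisfying Slater's condition. For almost every polynomial perturbation of the payoff and constraints that preserves these assumptions, the value function is differentiable at every interior point of its domain at which fewer than $n$ constraints bind and the exogenous velocity bound is slack. No linear independence, later interiority or asymptotic condition is required, and an arbitrarily short piece of the optimal path determines the derivative. With $n\ge 2$ binding constraints, kinks can survive all small perturbations. For given constraints and almost every perturbation of the payoff, Lie brackets supply directions of differentiability at non-stationary points where the binding constraints are independent.

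## 1. Introduction

How much of an optimal path must be known in order to price the initial state? For interior solutions of concave problems, Benveniste and Scheinkman [1] read the derivative of the value function off the first-order condition at time zero. Rincón-Zapatero and Santos [2] allow for binding constraints and obtain the derivative as an integral over the entire future. Their theorem has three hypotheses, each concerning the whole optimal path: the state remains interior, the binding constraints are linearly independent, and a discounted fundamental matrix obeys an asymptotic condition. They remove the asymptotic condition at non-stationary points of scalar models, and note that their argument is confined to dimension one.

We show that in a typical smooth, strongly concave model none of the three hypotheses is needed until as many constraints bind as there are state variables. Let $n$ be the number of state variables, and perturb the data by almost any polynomials of degree at most $3n$ that preserve our standing assumptions. Then the value function is differentiable at every interior point of its domain at which fewer than $n$ constraints bind and the velocity bound is slack (Theorem 3.2). If interiority and linear independence hold along the path, the derivative is locally Lipschitz unless the same $n$ constraints bind forever. That exception is robust. Thus, where [1] requires all $n$ directions of motion to be free, one free direction is typically enough.

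The reason is simple. The discounted difference of two price paths solves the linear differential equation studied in [2]. It must also remain in the span of the velocity gradients of the binding constraints. With fewer than $n$ such constraints, these two requirements are overdetermined.

Many economic constraints have a structure that should not be perturbed. Theorem 3.1 therefore keeps the constraints fixed and perturbs only the payoff. At non-stationary points with independent binding constraints, it gives differentiability along the optimal velocity and along a subspace generated by Lie brackets. For generic payoffs, this is an $n$-dimensional counterpart of the scalar result of [2].

In economics, the closest antecedents are [2] and its discrete-time companion [3]. Goebel [4] studies regularity of the value and the feedback in finite-horizon convex problems, and Marimon and Werner [5] develop envelope results that allow for non-unique multipliers.

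In control theory, the closest work is that of Chitour, Jean and Trélat [6]. They treat control-affine systems with costs quadratic in the control. They show that nontrivial singular trajectories admit no normal multiplier, both for generic systems and for generic costs under the Lie algebra rank condition, and they deduce regularity of the value function; see also Cannarsa and Rifford [7]. Our Proposition 3.1 is a result of this kind for systems that are nonlinear in the control. It needs no rank condition and perturbs only by a polynomial in the state of bounded degree. For Theorem 3.2 we must also handle changing sets of binding constraints, stationary paths, and dependent constraints, which need not define a smooth control system at all.

Several tools are borrowed. The bracket subspace is the strong accessibility distribution of Sussmann and Jurdjevic [8], which Sontag [9] and Coron [10] related to linearization along generic controls. Counting overdetermined conditions on Taylor coefficients is familiar from observability theory [11]. Our envelope formula uses the matrices of Silverman and Meadows [12]. Generic linear independence for a single static program goes back to Spingarn and Rockafellar [13]; we need it along curves that are only known to be $C^1$.

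Section 2 describes the model. Section 3 proves the differentiability results and shows their limits. Section 4 derives a local envelope formula, which Section 5 illustrates. Section 6 concludes, and three proofs are deferred to the Appendix.

## 2. The dynamic optimization problem

### 2.1. Mathematical setting

States and velocities are column vectors, while prices and multipliers are rows. Smooth means $C^\infty$, and $D_1,D_2$ denote derivatives with respect to the state and the velocity.

Let $X,U\subset\mathbb R^n$ be compact convex sets with nonempty interior. Let $\ell$ and $g=(g^1,\dots,g^m)$ be smooth on an open set $O\supset X\times U$. Put
$$\Omega=\{(x,u)\in X\times U: g(x,u)\ge0\},\qquad \Omega_x=\{u:(x,u)\in\Omega\}.$$
For a discount rate $\delta>0$, consider
$$V(x_0)=\sup\Big\{\int_0^\infty e^{-\delta t}\ell(x,\dot x)\,dt:\ (x,\dot x)\in\Omega\text{ a.e.},\ x(0)=x_0\Big\},\tag{1}$$
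where $x$ is absolutely continuous and $\sup\emptyset=-\infty$.

**(A1)** Each $g^i$ is concave on $X\times U$, and $g>0$ at some point of $X\times U$.

**(A2)** The Hessian of $\ell$ is negative definite on $X\times U$.

Let $X_0$ be the interior of $\{V>-\infty\}$. Function $V$ is concave, and its superdifferential $\partial V$ is nonempty and locally bounded on $X_0$. Feasible paths are equi-Lipschitz, and the objective is strictly concave and weakly upper semicontinuous. Hence each $x_0\in X_0$ has a unique optimal path $x^*$, which depends continuously on $x_0$, uniformly on bounded time intervals.

### 2.2. The optimal policy

Let $x_0\in X_0$. Since $\Omega_x\ne\emptyset$ near $x_0$, a convex combination with the point in (A1) yields $\bar u\in U$ with $g(x_0,\bar u)>0$. Choose a ball $\mathcal B\subset X_0$ around $x_0$ on which all $g^i(\cdot,\bar u)\ge\eta>0$. Let $\rho\eta$ be a Lipschitz constant for the $g^i$, and shrink $\mathcal B$ so that $\rho\operatorname{diam}\mathcal B\le1$. By concavity,
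$$u\in\Omega_x\ \Longrightarrow\ u+\rho|y-x|(\bar u-u)\in\Omega_y\qquad(x,y\in\mathcal B).\tag{2}$$
It follows that
$$H(x,q)=\max_{u\in\Omega_x}\{\ell(x,u)+qu\}$$
is locally Lipschitz on $X_0\times\mathbb R^n$, and that its unique maximizer $\hat u(x,q)$ is continuous. The following facts are of a familiar type (cf. [4]) and are proved in the Appendix.

**Lemma 2.1.** *There is a continuous function $h:X_0\to U$ such that, for all $x\in X_0$ and $q,q'\in\partial V(x)$,*
$$H(x,q)=\delta V(x),\qquad \hat u(x,q)=h(x),\qquad (q-q')h(x)=0.\tag{3}$$
*Optimal paths are $C^1$ and satisfy $\dot x=h(x)$ while in $X_0$. If $h(x_0)=0$, the optimal path from $x_0$ is constant.*

Let $\sigma(x)=\{i:g^i(x,h(x))=0\}$ be the set of binding constraints, and write $g_\sigma=(g^i)_{i\in\sigma}$. Note that $\sigma(y)\subset\sigma(x)$ for $y$ near $x$. In particular, every interval of dates spent in $X_0$ contains an open interval on which $\sigma(x^*(t))$ is constant.

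A state $x\in X_0$ is *regular* if $h(x)\in\operatorname{int}U$ and $D_2g_{\sigma(x)}(x,h(x))$ has rank $|\sigma(x)|$. Regular states form an open set. An arc of an optimal path is regular if all its states are.

### 2.3. Prices, bubbles and accessible directions

A *price path* along a regular arc is a $C^1$ function $q$ satisfying
$$q=-D_2\ell-\lambda D_2g,\qquad \dot q=\delta q-D_1\ell-\lambda D_1g,\tag{4}$$
where $\lambda\ge0$ is continuous and $\lambda_i(t)=0$ for $i\notin\sigma(x^*(t))$. A *bubble* is an absolutely continuous function $w$ satisfying almost everywhere
$$w=-\nu D_2g,\qquad \dot w=-\nu D_1g,\tag{5}$$
where $\nu_i(t)=0$ for $i\notin\sigma(x^*(t))$ and $\nu$ has no sign restriction. In control theory, $w$ would be called an abnormal multiplier.

If $q,q'$ are price paths, then $e^{-\delta t}(q-q')$ is a bubble. By regularity, $\nu$ can be taken continuous, and locally $|\dot w|\le C|w|$. Hence a bubble that vanishes at one date vanishes identically.

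For a set $\sigma$ of $k\le n$ constraints, let
$$M_\sigma=\{(x,u)\in O:\ g_\sigma=0,\ \operatorname{rank}D_2g_\sigma=k\}.$$
This manifold has charts $u=f(x,v)$ with $v\in\mathbb R^{n-k}$. Let $\mathcal F$ be the smallest family of maps $a(x,v)\in\mathbb R^n$ that contains the columns of $f_v$ and is closed under
$$a\mapsto \partial a/\partial v_j,\qquad a\mapsto[f,a]=a_xf-f_xa.$$
The family is countable. Define
$$\mathcal A_\sigma(x,u)=\operatorname{span}\{a(x,v):a\in\mathcal F\},\qquad \mathcal A(x)=\mathcal A_{\sigma(x)}(x,h(x)).$$
This space does not depend on the chart. Indeed, a change $v=\psi(x,\tilde v)$ recombines the $v$-derivatives and adds $a_v\psi_xf-f_v\psi_xa$ to the bracket. It therefore preserves the module generated by $\mathcal F$ over the smooth functions.

We shall use the following semicontinuity property.

**(SC)** *If $\tau\subset\sigma$ and $(x_j,u_j)\in M_\tau$ converge to $(x,u)\in M_\sigma$, then every vector of $\mathcal A_\sigma(x,u)$ is a limit of vectors of $\mathcal A_\tau(x_j,u_j)$.*

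To see this, parametrize $M_\tau$ by $x$, $v$ and $g_{\sigma\setminus\tau}$. Each member of the family for $\sigma$ is then the restriction of a member of the family for $\tau$.

Finally, consider a regular arc with constant $\sigma$, lying in one chart and carrying a price path. Put $\mathcal H(x,v,q)=\ell(x,f(x,v))+qf(x,v)$. Since $D_2g_\sigma f_v=0$ and $D_1g_\sigma=-D_2g_\sigma f_x$, system (4) gives
$$\mathcal H_v=0,\qquad \dot x=f,\qquad \dot q=\delta q-\mathcal H_x,\tag{6}$$
and (5) is equivalent to
$$wf_v=0,\qquad \dot w=-wf_x.\tag{7}$$
The matrix $\mathcal H_{vv}=f_v^\top(D_{22}\ell+\sum_i\lambda_iD_{22}g^i)f_v$ is negative definite. Hence $v$ is locally a smooth function of $(x,q)$, and the arc is smooth. For any solution of $\dot w=-wf_x$ and any $a\in\mathcal F$,
$$\frac{d}{dt}(wa)=w[f,a]+wa_v\dot v.\tag{8}$$

### 2.4. Perturbations

Let $\mathcal P$ be the space of polynomials in $x$ of degree at most $3n$. Let $\mathcal Q$ be the space of $m$-tuples of polynomials in $(x,u)$ of degree at most $3n$. Both carry Lebesgue measure.

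A pair $(\pi,\gamma)\in\mathcal P\times\mathcal Q$ is *admissible* if $(\ell+\pi,g+\gamma)$ satisfies (A1)–(A2), and $\pi$ is admissible if $(\pi,0)$ is. All small $\pi$ are admissible. Subtracting $\varepsilon(|x|^2+|u|^2)$ from each $g^i$ shows that the admissible pairs contain an open set with the origin in its closure. Unless stated otherwise, notation refers to the perturbed model.

## 3. Results

### 3.1. Mathematical preliminaries

Let $q_0\in\partial V(x_0)$, and let $y$ be a feasible arc in $X_0$ on $[0,t]$. The principle of optimality gives
$$e^{-\delta t}\big[V(y(t))-V(x^*(t))\big]+\int_0^te^{-\delta s}\big[\ell(y,\dot y)-\ell(x^*,\dot x^*)\big]ds\le q_0\,(y(0)-x_0).\tag{9}$$
Our first consequence needs no regularity.

**Lemma 3.1.** *If $V$ is not differentiable at $x_0\in X_0$, then it is not differentiable at $x^*(t)$ for any sufficiently small $t$.*

**Proof.** For small $t$ and $\xi$ near $x^*(t)$, solve
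$$\dot y=\dot x^*+\rho|y-x^*|(\bar u-\dot x^*)$$
backward from $y(t)=\xi$. The arc is feasible by (2). Gronwall's inequality gives $|y-x^*|+|\dot y-\dot x^*|\le C|\xi-x^*(t)|$ on $[0,t]$. By (9),
$$V(\xi)-V(x^*(t))\le q_0(\xi-x^*(t))+C't\,|\xi-x^*(t)|,$$
with $C'$ independent of $t$ and $q_0\in\partial V(x_0)$. If $V$ is differentiable at $x^*(t)$, then $|DV(x^*(t))-q_0|\le C't$. Hence $\operatorname{diam}\partial V(x_0)\le2C't$, which fails for small $t$. □

The next lemma is a version of the adjoint inclusion (cf. [2, Lemma 3.3]). A direct proof is in the Appendix.

**Lemma 3.2.** *If $x^*$ is regular on $[0,T]$, every $q_0\in\partial V(x_0)$ is the initial value of a price path with $q(t)\in\partial V(x^*(t))$ on $[0,T]$.*

**Lemma 3.3.** *Let $x^*$ be regular on $[0,T]$, with $T>0$. Suppose that zero is the only bubble on $[0,T]$ with $w\dot x^*\equiv0$. Then $V$ is $C^{1,1}$ near $x_0$.*

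**Proof.** Otherwise there are $x_j,x_j'\to x_0$ and supergradients $q_j,q_j'$ at these points such that
$$\varepsilon_j=|q_j-q_j'|>0,\qquad |x_j-x_j'|=o(\varepsilon_j).$$
The optimal paths from $x_j,x_j'$ converge uniformly to $x^*$ on $[0,T]$. Thus they are regular for large $j$, and converge in $C^1$. Attach price paths to them by Lemma 3.2, and let $\Delta$ denote differences between the two solutions.

We can cover $[0,T]$ by finitely many intervals on each of which, for large $j$, all binding constraints belong to a fixed set $\sigma$ and $D_2g_\sigma$ has a uniformly bounded right inverse. The prices are uniformly bounded, and so the multipliers are too.

We now use the monotonicity of concave Hamiltonian systems (cf. [14]). By (4), concavity and complementary slackness, there is $\mu>0$ such that
$$\frac d{dt}\big(e^{-\delta t}\Delta q\,\Delta x\big)=-e^{-\delta t}\,\Delta(D\ell+\lambda Dg)\binom{\Delta x}{\Delta\dot x}\ge\mu e^{-\delta t}\big(|\Delta x|^2+|\Delta\dot x|^2\big).$$
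Concavity of $V$ gives $\Delta q(T)\Delta x(T)\le0$. Therefore
$$\|\Delta x\|_{H^1(0,T)}^2\le C\varepsilon_j|x_j-x_j'|=o(\varepsilon_j^2).$$
Subtracting the two systems (4), we obtain
$$\Delta q=-\Delta\lambda\,D_2g+r_1,\qquad \Delta\dot q=\delta\Delta q-\Delta\lambda\,D_1g+r_2,$$
where $Dg$ is evaluated along the first path and $\|r_i\|_{L^2}=o(\varepsilon_j)$. Hence $|\Delta\lambda|\le C(|\Delta q|+|r_1|)$. By Gronwall's inequality, $\Delta q/\varepsilon_j$ is bounded in $H^1$ and $\Delta\lambda/\varepsilon_j$ in $L^2$.

Along a subsequence, $e^{-\delta t}\Delta q/\varepsilon_j\to w$ uniformly and weakly in $H^1$, while $e^{-\delta t}\Delta\lambda/\varepsilon_j\to\nu$ weakly in $L^2$. The limit satisfies (5), and $\nu_i=0$ almost everywhere on the set where constraint $i$ is slack along $x^*$. So $w$ is a bubble with $|w(0)|=1$.

Finally, at any fixed date,
$$\Delta q\;\hat u(x_j,q_j')\le H(x_j,q_j)-H(x_j,q_j')\le\Delta q\;\hat u(x_j,q_j).$$
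The middle term is $O(|\Delta x|)=o(\varepsilon_j)$, by (3) and the Lipschitz continuity of $H$ and $V$. Both maximizers converge to $h(x^*(t))$. Hence $w\dot x^*\equiv0$, a contradiction. □

All our genericity statements rest on the following elementary count.

**Lemma 3.4.** *Let $Z$ be a manifold and $P$ a finite-dimensional vector space. Let $\Psi:Z\times P\to\mathbb R^N$ be smooth, with $N>\dim Z$, and suppose that each $\Psi(z,\cdot)$ is a submersion. Then $\Psi(\cdot,p)$ has no zero for almost every $p$.*

**Proof.** The set $\Psi^{-1}(0)$ is a manifold of dimension less than $\dim P$, so its projection to $P$ is null. □

### 3.2. Differentiability for given constraints

**Proposition 3.1.** *For almost every admissible $\pi$, the following holds for all $\delta>0$. Along any regular arc of positive length on which $\dot x^*\ne0$, every bubble satisfies*
$$w(t)\,\mathcal A(x^*(t))=0\quad\text{at all dates}.$$
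*The same is true for almost every admissible pair $(\pi,\gamma)$.*

**Proof.** By (SC), it suffices to consider open intervals on which $\sigma$ is constant. We may assume $|\sigma|<n$, since otherwise $\mathcal A=\{0\}$.

Cover $M_\sigma$ by countably many charts. In each, form $\mathcal H$ from the *unperturbed* payoff. The set $\{\mathcal H_v=0,\ \det\mathcal H_{vv}\ne0\}$ is a countable union of relatively open graphs $v=\hat v(x,q)$, none of which depends on $\pi$ or $\delta$. By Lemma 3.2, (6) and (7), the arc, a price path and a bubble locally solve
$$\dot x=f,\qquad \dot q=\delta q-\mathcal H_x-D\pi(x),\qquad \dot w=-wf_x,\tag{10}$$
with $v=\hat v(x,q)$ for one of these graphs.

Fix a graph and a map $a\in\mathcal F$. Put
$$\phi(x,q,w)=w\,a(x,\hat v(x,q)),\qquad e=\nabla_q\phi.$$
Since $\hat v_q=-\mathcal H_{vv}^{-1}f_v^\top$ is onto, $e\ne0$ exactly when $wa_v\ne0$. The set
$$Z=\{(x,q,w,\delta):\ |w|=1,\ \phi=0,\ e\ne0,\ f\ne0\}$$
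is a manifold of dimension $3n-1$, or is empty.

Let $\phi^{(j)}$ be the $j$th derivative of $\phi$ along (10). By induction,
$$\phi^{(j)}=-D^j\pi(x)[e,f,\dots,f]+R_j,$$
where $R_j$ involves only derivatives of $\pi$ at $x$ of order less than $j$. At a point of $Z$, choose a linear form $L$ with $Le\ne0$ and $Lf\ne0$. Vary $\pi$ in the directions $y\mapsto(L(y-x))^j$, for $j=1,\dots,3n$. The Jacobian of $(\phi^{(1)},\dots,\phi^{(3n)})$ in these directions is triangular, with diagonal entries
$$-j!\,(Le)(Lf)^{j-1}\ne0.$$
By Lemma 3.4, for almost every $\pi$ these $3n$ derivatives have no common zero on $Z$. Discard the countably many null sets corresponding to all $\sigma$, charts, graphs and maps $a$.

Now let $w$ be a nonzero bubble, and suppose that $wa\equiv0$ for some $a\in\mathcal F$. If $wa_v\ne0$ at some date, rescaling $w$ would produce a common zero on $Z$. Hence $wa_v\equiv0$, and (8) gives $w[f,a]\equiv0$. The maps annihilated by $w$ are thus closed under both operations defining $\mathcal F$. By (7) they include the columns of $f_v$, so they exhaust $\mathcal F$.

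For the last assertion, let the charts and graphs depend smoothly on $\gamma$, by the implicit function theorem. Countably many still suffice. With $\gamma$ as an additional variable, each zero set has dimension $\dim\mathcal P+\dim\mathcal Q-1$. Its projection to $\mathcal P\times\mathcal Q$ is therefore null. □

**Theorem 3.1.** *For almost every admissible $\pi$, the following holds for all $\delta>0$ and all regular states $x_0$ with $h(x_0)\ne0$.*

1. *All elements of $\partial V(x_0)$ agree on the subspace $\mathcal A(x_0)+\mathbb Rh(x_0)$.*
2. *If this subspace is $\mathbb R^n$, then $V$ is $C^{1,1}$ near $x_0$.*

**Proof.** For small $T$, the arc on $[0,T]$ is regular and has nonzero velocity. By Lemma 3.2, the difference of two supergradients is the initial value of a bubble. It annihilates $\mathcal A(x_0)$ by Proposition 3.1, and $h(x_0)$ by (3). Under the hypothesis of part 2, every bubble with $w\dot x^*\equiv0$ vanishes at time zero, so Lemma 3.3 applies. □

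### 3.3. Differentiability for generic constraints

Three obstacles remain: dependent constraints, a deficient space $\mathcal A$, and stationary states. The next result, proved in the Appendix, removes the first two.

**Proposition 3.2.** *For almost every $\gamma\in\mathcal Q$, the perturbed constraints have the following properties for all $\sigma$.*

1. *If $x(\cdot)$ is a $C^1$ curve with $(x,\dot x)\in O$ and $g_\sigma(x,\dot x)=0$ on an open interval, then $D_2g_\sigma(x,\dot x)$ has rank $|\sigma|$ on a dense set of dates.*
2. *If $|\sigma|<n$, then $\mathcal A_\sigma=\mathbb R^n$ everywhere on $M_\sigma$.*

For stationary states we use an invariant-subspace test of the kind introduced by Hautus [15].

**Proposition 3.3.** *Fix $\delta>0$. For almost every admissible $(\pi,\gamma)$, no constant regular arc of positive length with $|\sigma|<n$ carries a nonzero bubble.*

**Proof.** Let $x$ be such a stationary state, and let $k=|\sigma|$. Lemma 3.2 yields a bounded price path on $[0,\infty)$. Averaging (4) over $[0,T]$ and letting $T\to\infty$ along a subsequence, we find $\lambda\in\mathbb R^k$ such that, at $(x,0)$,
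$$g_\sigma=0,\qquad D_1\ell+\delta D_2\ell+\lambda(D_1g_\sigma+\delta D_2g_\sigma)=0.\tag{11}$$

The values of a nonzero bubble span a subspace of the row space of $D_2g_\sigma$. By (7), it is invariant under the constant matrix $f_x$. It therefore contains an invariant subspace of dimension $r\in\{1,2\}$. Since $D_2g_\sigma f_x=-D_1g_\sigma$, there are an $r\times k$ matrix $N$ of rank $r$ and an $r\times r$ matrix $R$ with
$$N\,D_1g_\sigma=RN\,D_2g_\sigma.\tag{12}$$
After a change of basis, some $r$ columns of $N$ form the identity.

The unknowns $(x,\lambda,N,R)$ then have dimension $n+k+rk$, whereas (11)–(12) consist of $k+n+rn$ equations. These are affine in $(\pi,\gamma)$, with surjective linear part. Indeed, the terms of $\gamma$ linear in $x$ adjust (12), after which the constant terms of $\gamma$ and the linear terms of $\pi$ adjust (11). Since $k<n$, Lemma 3.4 applies. □

We can now prove the main result.

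**Theorem 3.2.** *Fix $\delta>0$. For almost every admissible $(\pi,\gamma)$, the following holds at every $x_0\in X_0$.*

1. *If $h(x_0)\in\operatorname{int}U$ and $|\sigma(x_0)|<n$, then $V$ is differentiable at $x_0$.*
2. *If $x^*$ is regular on $[0,T]$ for some $T\ge0$, and $|\sigma(x^*(T))|<n$, then $V$ is $C^{1,1}$ near $x_0$.*
3. *If $x^*$ is regular at all dates, then $V$ is $C^{1,1}$ near $x_0$ unless the same $n$ constraints bind for all $t\ge0$.*

**Proof.** Take $(\pi,\gamma)$ outside the null sets of Propositions 3.1–3.3.

We begin with part 2. The path is regular on some $[0,T+\varepsilon]$; let $w$ be a bubble there. If $h(x^*(T))\ne0$, then $w(T)=0$ by Propositions 3.1 and 3.2(2). If $h(x^*(T))=0$, the path is constant after $T$, and $w(T)=0$ by Proposition 3.3. In both cases $w\equiv0$, and Lemma 3.3 applies.

For part 1, note that for small $t$ we have $x^*(t)\in X_0$, $h(x^*(t))\in\operatorname{int}U$ and $|\sigma(x^*(t))|<n$. Every small interval $(0,\varepsilon)$ contains one on which $\sigma$ is constant. By Proposition 3.2(1), it contains a date at which $x^*(t)$ is regular. By part 2 with $T=0$, function $V$ is differentiable at that state. Lemma 3.1 now gives differentiability at $x_0$.

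For part 3, suppose that part 2 never applies. Then $|\sigma(x^*(t))|=n$ at all dates, so $\sigma(x^*(t))$ is locally constant, hence constant. □

**Remark 3.1.** In particular, if $m<n$ and the bound $U$ never binds, then $V$ is generically $C^1$ on all of $X_0$. This is so whether or not optimal paths later reach the boundary of $X$.

### 3.4. Some counterexamples

One family of models shows the limits of both theorems. Let $x=(y,z,s)\in\mathbb R^r\times\mathbb R\times\mathbb R^p$, with $r\ge1$ and $p\ge0$, and let $X=U=[-2,2]^n$. Choose affinely independent rows $b_0,\dots,b_r\in\mathbb R^r$ with sum zero, numbers $\kappa_i\ge0$, and $\alpha>\delta$. Put
$$\ell=z-\tfrac12\big(|x|^2+|\dot x|^2\big),\qquad g^i=-\dot z-z-b_i(\dot y-\alpha y)-\kappa_i|\dot s|^2\quad(0\le i\le r).$$
From any state near the origin, it is strictly feasible to move with velocity $(0,-1,0)$ for half a unit of time and then rest. So a fixed neighborhood of the origin lies in $X_0$ under all small perturbations.

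At $(x,\dot x)=(0,0)$ all constraints bind and are independent, and (4) holds with
$$\lambda_i=\frac1{(r+1)(1+\delta)},\qquad q=\Big(0,\frac1{1+\delta},0\Big).$$
Take $v=\dot s$. The linearization of (6) at this equilibrium has eigenvalues $\alpha$, $\delta-\alpha$, $-1$ and $1+\delta$. If $p>0$, it also has the roots of $\mu(\mu-\delta)=\omega$ for some $\omega>0$. The equilibrium is thus hyperbolic. Under small admissible perturbations it persists, say at the state $\bar x$, and solutions on its local stable manifold have multipliers bounded away from zero.

Any feasible path $x$ with a bounded solution of (4) on $[0,\infty)$ is optimal, and $q(0)\in\partial V(x(0))$. This follows by integrating the inequality
$$e^{-\delta t}\big[\ell(\xi,\dot\xi)-\ell(x,\dot x)\big]\le-\frac d{dt}\big[e^{-\delta t}q(\xi-x)\big],$$
which holds by concavity for every feasible $\xi$. Along a stable solution, each bubble with $e^{\delta t}w$ bounded therefore yields further supergradients $q(0)+\varepsilon w(0)$, for small $\varepsilon$.

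#### 3.4.1. Robust kinks with $n$ binding constraints

Let $p=0$, so that $n=r+1\ge2$ constraints bind. Every solution of $\dot w=-wf_x$ is a bubble. Under all small admissible perturbations of $\ell$ and $g$, matrix $f_x(\bar x)$ has $n-1$ eigenvalues with real part greater than $\delta$. Hence $\dim\partial V(\bar x)\ge n-1$. Neither the bound $|\sigma|<n$ nor the exception in Theorem 3.2(3) can be removed.

In the unperturbed model, price paths at the origin contract the $y$-component by $e^{(\delta-\alpha)t}$. The flow between superdifferentials is therefore not onto. Moreover, adding $\varepsilon\sum_jy_j$ to $\ell$ gives $D_1\ell>0$ and $D_2\ell=0$ at the origin, while the kink remains. Remark 3.2 and Corollary 3.2 of [2] thus need further hypotheses, and we have not relied on them.

#### 3.4.2. Sharpness of the subspace in Theorem 3.1

Let all $\kappa_i=0$, and perturb only the payoff. Then $f=(\alpha y,-z,v)$, and $\mathcal A$ is the $s$-space. The local stable manifold contains solutions with $z\ne0$, along which $\mathcal A+\mathbb Rh$ has codimension $r$. Each $w=(e^{-\alpha t}w_0,0,0)$ is a bubble, so $\dim\partial V\ge r$ there. The bound of Theorem 3.1(1) is thus attained for almost every small $\pi$.

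#### 3.4.3. Stationary states and exceptional payoffs

Let $r=p=1$, $(b_0,b_1)=(1,-1)$ and $(\kappa_0,\kappa_1)=(0,2)$. Then $f=(\alpha y+v^2,-z-v^2,v)$. The vectors
$$f_v=(2v,-2v,1),\qquad f_{vv}=(2,-2,0),\qquad [f,f_{vv}]=(-2\alpha,-2,0)$$
span $\mathbb R^3$. Yet $(e^{-\alpha t},0,0)$ is a bubble along every arc with $v=0$. Hence $V$ has a kink at $\bar x$ for all small $\pi$, and Theorem 3.1 does not extend to stationary states.

For $\pi=0$, the plane $y=s=q_y=q_s=0$ is invariant under (6). It contains stable solutions with $x=(0,z_0e^{-t},0)$, along which $V$ also has kinks. So the exceptional set of payoffs can be nonempty.

## 4. Dual variables and a local envelope formula

Consider a regular arc lying in one chart, with a constant set of $k<n$ binding constraints. Along it, define
$$B_0=f_v,\qquad B_{j+1}=\dot B_j-f_xB_j,$$
$$d_0=-D_2\ell\,f_v,\qquad d_{j+1}=\dot d_j-\delta d_j+(D_1\ell+D_2\ell\,f_x)B_j.$$
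Put $B=(B_0,\dots,B_k)$ and $d=(d_0,\dots,d_k)$. At any date, these depend only on $x^*$ and its first $k+1$ derivatives at that date.

**Theorem 4.1.** *Suppose that no subarc of positive length carries a nonzero bubble, as is the case for the generic models of Theorem 3.2. Then, on an open dense set of dates, $B$ has rank $n$ and*
$$DV(x^*(t))=d\,B^\top(BB^\top)^{-1}.\tag{13}$$

**Proof.** By Lemmas 3.2 and 3.3, $q=DV(x^*)$ is a price path on the interior of the interval. The equation $\mathcal H_v=0$ reads $qB_0=d_0$. Differentiating and using (6) gives $qB_j=d_j$ for all $j$. It remains to check the rank.

Suppose that $\operatorname{rank}B<n$ on an interval. Shrink it so that the column spaces $S_j$ of $(B_0,\dots,B_j)$, for $j\le k$, have constant dimension. Since $\dim S_0=n-k$ and $\dim S_k<n$, we have $S_j=S_{j+1}$ for some $j<k$.

For solutions of $\dot w=-wf_x$, the identities $\frac d{dt}(wB_i)=wB_{i+1}$, $i\le j$, then form a closed linear system. A nonzero $w$ that annihilates $S_j$ at one date does so throughout. By (7) it is a bubble, a contradiction. □

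For $k=0$, formula (13) is that of [1]. At any $x_0$ covered by Theorem 3.2(1), the dates at which (13) holds accumulate at zero. Hence $DV(x_0)$ is the limit of (13) along these dates, and is determined by an arbitrarily short initial arc.

For given constraints, $\mathcal A$ describes exactly what a short arc reveals about prices, under a nondegeneracy condition.

**Proposition 4.1.** *Let $\pi$ and $x_0$ be as in Theorem 3.1, and let $\sigma=\sigma(x_0)$. Suppose that $\dim\mathcal A_\sigma$ is constant near $(x_0,h(x_0))$ in $M_\sigma$, and that some price path $q$ has $\lambda_i(0)>0$ for all $i\in\sigma$. Then, for all small $T>0$, the initial values of the price paths on $[0,T]$ have affine hull $q(0)+\mathcal A(x_0)^\perp$.*

**Proof.** One inclusion is Proposition 3.1. For the other, take $T$ so small that the multipliers stay positive and that maps $a_1,\dots,a_r\in\mathcal F$ form a basis of $\mathcal A_\sigma$ along the arc. If $\dot w=-wf_x$, then (8) is a closed linear system for the functions $wa_i$. So $w(0)\in\mathcal A(x_0)^\perp$ implies $wf_v\equiv0$, and $w$ is a bubble. For small $\varepsilon$, $q+\varepsilon e^{\delta t}w$ is a price path. □

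## 5. An example

Consider the cash-in-advance economy of [2, Section 5.2], with capital $K$, real balances $M$ and production function $\varphi$, where $\varphi'>0$. Let depreciation $\eta$, inflation $\iota$ and transfers $\tau$ be constant. The payoff is $W(c)$, where
$$c=\varphi(K)-\eta K+\tau-\iota M-\dot K-\dot M.$$
When only the cash constraint binds,
$$f=\big(v,\ \varphi(K)+\tau-(1+\iota)M\big),\qquad c=M-\eta K-v.$$
Here $B_0=(1,0)^\top$ and $B_1=(0,-\varphi'(K))^\top$ are always independent, so no perturbation is needed.

The payoff does not satisfy (A2), but the identities $qB_j=d_j$ use only (4). On any interval in this regime, every solution of (4) is therefore given by
$$q_K=W'(c),\qquad q_M=\frac{(\delta+\eta)W'(c)-\frac d{dt}W'(c)}{\varphi'(K)}.$$
The shadow price of money can be read from current capital, consumption and consumption growth. The asymptotic restriction on inflation used in [2] plays no part.

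## 6. Concluding remarks

For generic smooth, strongly concave models, the relevant dividing line is whether the binding constraints leave any direction of motion free. If they do, an initial piece of the optimal path determines the shadow price. If $n\ge2$ constraints bind forever, kinks can be robust, and some further hypothesis, such as the asymptotic condition of [2], is needed to exclude them.

Theorem 3.2 perturbs the constraints, so it need not apply to a specification built on exact linear restrictions such as irreversibility. Theorem 3.1 covers those specifications at regular non-stationary states, and reduces the question to a computation of brackets. Both results rely on smooth data and strong concavity. We have not established a Lipschitz derivative at states where the binding constraints are dependent.

## Appendix

**Proof of Lemma 2.1.** Let $q\in\partial V(x_0)$. The principle of optimality and the supergradient inequality give, as $t\downarrow0$,
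$$\delta V(x_0)\le\frac1t\int_0^t\big[\ell(x^*,\dot x^*)+q\dot x^*\big]ds+o(1)\le H(x_0,q)+o(1).\tag{14}$$

Suppose that $V$ is differentiable at $x_0$, and let $u\in\Omega_{x_0}$. By (2), the solution of $\dot y=u+\rho|y-x_0|(\bar u-u)$ from $x_0$ is feasible for a short time. Comparison with it gives $\delta V(x_0)\ge\ell(x_0,u)+DV(x_0)u$. So $H\le\delta V$ holds at gradients.

At an interior point, $\partial V$ is the convex hull of the limits of gradients [16, Theorem 25.6]. Since $H$ is continuous and convex in $q$, the inequality extends to all supergradients. Together with (14), this proves the first identity in (3).

For $q,q'\in\partial V(x)$, let $u=\hat u(x,(q+q')/2)$. The numbers $\ell(x,u)+qu$ and $\ell(x,u)+q'u$ are at most $\delta V(x)$, and their average equals $\delta V(x)$. Hence $u$ is the maximizer for both prices, and $(q-q')u=0$. This defines $h$. It is continuous because $\hat u$ is continuous and $\partial V$ is locally bounded with closed graph.

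Applying (14) at Lebesgue points of $\dot x^*$ gives $\dot x^*=h(x^*)$ almost everywhere while the path is in $X_0$, and hence everywhere there. If $h(x_0)=0$, then (3) gives $V(x_0)=\ell(x_0,0)/\delta$. So the constant path is the optimal one. □

**Proof of Lemma 3.2.** By compactness and concatenation, it suffices to treat a short arc. Multipliers match at the junctions, because $q$ determines $\lambda$ at a regular state.

After reordering, we may assume that only $g^1,\dots,g^k$ can bind near the arc, and that
$$(x,u)\mapsto(x,c),\qquad c=(g^1,\dots,g^k,u_{k+1},\dots,u_n),$$
is a diffeomorphism there. Write $u=F(x,c)$, and let $c^*$ correspond to $x^*$. Put $\mathcal K(x,c,q)=\ell(x,F)+qF$, and solve the linear equation $\dot q=\delta q-\mathcal K_x$ along the arc with $q(0)=q_0$.

Let $\xi$ be near $x^*(t)$. Let $c$ be continuous and uniformly near $c^*$, with $c_1,\dots,c_k\ge0$. The solution of $\dot y=F(y,c)$ with $y(t)=\xi$ is feasible on $[0,t]$. Expanding (9) to first order and integrating by parts, we get
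$$e^{-\delta t}\big[V(\xi)-V(x^*(t))-q(t)(\xi-x^*(t))\big]+\int_0^te^{-\delta s}\mathcal K_c\,(c-c^*)\,ds\le o\big(|\xi-x^*(t)|+\|c-c^*\|_\infty\big).$$
Taking $c=c^*$ and using concavity gives $q(t)\in\partial V(x^*(t))$.

Taking $\xi=x^*(t)$ gives $\mathcal K_{c_i}=0$ for $i>k$. For $i\le k$, it shows that $\lambda_i=-\mathcal K_{c_i}$ is nonnegative and vanishes where $c_i^*>0$. Put $\lambda_i=0$ for the other constraints.

The function $\ell+qu+\lambda g$ equals $\mathcal K+\sum_{i\le k}\lambda_ic_i$, whose $c$-derivative vanishes along the arc. Hence its $u$-derivative vanishes, and its $x$-derivative is $\mathcal K_x$ in either coordinate system. This is (4). □

**Proof of Proposition 3.2.** *Part 1.* Let $\tau$ be a set of $k\ge1$ constraints, and let $\nu$ range over rows in $\mathbb R^k$ with first entry $1$. We first use Lemma 3.4 to exclude three configurations for almost every $\gamma$. In each case the equations are affine in $\gamma$, and there is one more equation than there are unknowns.

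*(a) A point with $g_\tau(x,0)=0$ and $\nu D_2g_\tau(x,0)=0$.*

There are $k+n$ equations and $n+k-1$ unknowns. Affine terms of $\gamma$ adjust the equations arbitrarily.

*(b) A smooth curve $(x(t),\nu(t))$, with $\dot x(0)\ne0$, along which $g_\tau(x,\dot x)$ and $\nu D_2g_\tau(x,\dot x)$ are $O(t^{n+1})$.*

There are $(k+n)(n+1)$ equations in $n(n+2)+(k-1)(n+1)$ Taylor coefficients. Choose a linear form $L$ with $L\dot x(0)\ne0$, and take
$$\gamma^i=c^i(Lx)+b^i(Lx)\,u,$$
where the scalars $c^i$ and rows $b^i$ are polynomials of degree at most $n$. Since $Lx(t)$ is a local coordinate on the curve, the first $b^i$ adjusts the Taylor coefficients of $\nu D_2g_\tau$ arbitrarily. The $c^i$ then adjust those of $g_\tau$.

*(c) A fixed $x$ and a smooth curve $(u(s),\nu(s))$, with $u_j(s)=u_j(0)+s$ for some $j$, along which $g_\tau$ and $\nu\,\partial g_\tau/\partial u_l$, $l\ne j$, are $O(s^{n+2})$.*

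There are $(k+n-1)(n+2)$ equations and $n+1+(k+n-2)(n+2)$ unknowns. Surjectivity follows as in (b), using
$$\gamma^i=c^i(u_j)+\sum_{l\ne j}b^i_l(u_j)\,u_l$$
of degree at most $n+2\le3n$.

Now suppose that part 1 fails for such a $\gamma$. Choose a minimal $\tau\subset\sigma$ such that the rows of $D_2g_\tau(x,\dot x)$ are dependent throughout some open interval. On a smaller interval, the rows other than the first are independent. There is then a unique continuous $\nu(t)$, with first entry $1$, such that $\nu D_2g_\tau=0$. By (a), $\dot x\ne0$.

The curve $\zeta=(x,\dot x,\nu)$ is only known to be continuous. Let $S$ be a smooth embedded submanifold of the $(x,u,\nu)$-space, of least dimension among those containing $\zeta(J)$ for some open subinterval $J$.

If a smooth function defined locally on $S$ vanishes along $\zeta$ on an open interval, then so does its differential. Otherwise its zero set would provide a smaller $S$. Applying this repeatedly to partial derivatives shows that the function vanishes to infinite order on $S$ at those points.

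Choose $t_0\in J$ to maximize the rank $r$ of the projection $S\to\mathbb R^n$, $(x,u,\nu)\mapsto x$, at $\zeta(t)$. If $r=\dim S$, then $(u,\nu)$ is locally a smooth function of $x$ on $S$. So $x$ solves a smooth differential equation and $\zeta$ is smooth near $t_0$, contrary to (b).

If $r<\dim S$, choose coordinates on $S$ near $\zeta(t_0)$ whose first $r$ members are components of $x$. Let $s$ be the next coordinate, with $s=0$ at $\zeta(t_0)$. By maximality of $r$, we have $\partial x/\partial s=0$ at $\zeta(t)$ for $t$ near $t_0$. Hence $\partial x/\partial s$, $g_\tau$ and $\nu D_2g_\tau$ vanish to infinite order on $S$ at $\zeta(t_0)$. Along the $s$-coordinate line, therefore,
$$g_\tau(x(t_0),u(s))\qquad\text{and}\qquad\nu(s)\,D_2g_\tau(x(t_0),u(s))$$
vanish to infinite order at $s=0$.

The tangent $(0,u',\nu')$ of this line at $s=0$ is nonzero. If $u'=0$, then $\nu'D_2g_\tau=0$ and the first entry of $\nu'$ is zero, which forces $\nu'=0$. So $u'_j\ne0$ for some $j$. Reparametrizing by $u_j$ contradicts (c).

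*Part 2.* Suppose that $w\ne0$ annihilates $\mathcal A_\sigma(x,u)$, where $k=|\sigma|<n$. Necessarily $k\ge1$. Order the coordinates as $u=(\tilde u,v)$, with $\tilde u\in\mathbb R^k$ and $\partial g_\sigma/\partial\tilde u$ invertible. The first block $\tilde w$ of $w$ is nonzero, since otherwise $wf_v=0$ would give $w=0$.

The derivatives of positive order of the curve
$$f(x,v+se_1)=(\tilde u(s),\,v+se_1)$$
at $s=0$ belong to $\mathcal A_\sigma(x,u)$. Hence the Taylor coefficients of $\tilde u(s)$ of orders $2,\dots,N$ lie in the hyperplane $\ker\tilde w$.

Take as unknowns the point $(x,u)$, the direction of $\tilde w$, and the coefficients of orders $1,\dots,N$ subject to this restriction. They form a manifold of dimension
$$2n+(k-1)+k+(k-1)(N-1)=2n+k+(k-1)N.$$
The identity $g_\sigma(x,\tilde u(s),v+se_1)=O(s^{N+1})$ imposes $k(N+1)$ equations, which exceeds this dimension by $N-2n$. Polynomials $\gamma^i(v_1)$ of degree at most $N$ adjust these equations arbitrarily. Lemma 3.4 with $N=2n+1\le3n$ completes the proof. □
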